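\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CHSH}{\mathrm{CHSH}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\rt}{\mathsf{t}}
\newcommand{\rp}{\mathsf{p}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\re}{\mathsf{e}}
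\newcommand{\rL}{\mathsf{L}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Wirings Do Not Generate the Quantum Set\\ from Finitely Many Quantum Boxes, or from Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wirings combine several non-local boxes into a new one by local classical processing. The PR box is a unit for these operations, since its wirings approximate every bipartite no-signaling box. In this paper we prove that the bipartite quantum set has no such unit. It is generated neither by finitely many quantum boxes, nor by all quantum boxes of bounded dimension, even approximately, with common randomness and arbitrarily many copies. For the first statement we define a \emph{relative maximal correlation}, which is monotone under wirings and smaller than one for every quantum box. For the second we solve a conversion problem. Let $\phi$ be an entangled pure state with pairwise distinct Schmidt coefficients, and let $\Psi$ be any family of pure states, all of finite Schmidt rank. We show that the boxes of $\Psi$ generate all boxes of $\phi$ if and only if $\phi$ is a limit of states obtained by deleting Schmidt coefficients from single members of $\Psi$. As a consequence, for every $d$ there is a Bell inequality that holds for all wirings of $d$-dimensional boxes and is violated in dimension $d+1$. We also give one box, with $35$ inputs and three outputs, that lies in the closure of the finite-dimensional quantum correlations and cannot be approximated by wirings in any bounded dimension.
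\end{abstract}

\section{Introduction}

Two distant parties who measure an entangled state can produce correlations that have no classical explanation. Their experiment is summarized by a \emph{box} $p(ab|xy)$, the distribution of the outcomes $a,b$ of Alice and Bob under the settings $x,y$. Parties who hold several boxes can build a new one. Each of them queries the boxes one after another, chooses the next box and its input from what has been seen so far, and finally computes an output. This is called a \emph{wiring}. Allcock et al.~\cite{ABL} pointed out that the boxes of a consistent physical theory form a set that is closed under wirings, and proposed to study theories through these sets.

The shortest description of a closed set is a list of generators. For a family $\cF$ of boxes, let $\cW(\cF)$ be the set of boxes that can be approximated arbitrarily well by wirings of members of $\cF$, with common randomness and any number of copies~\cite{LVN}. The local set needs no generator. For the no-signaling set the PR box was proposed as a unit in~\cite{BP05,JM}. No finite family simulates all no-signaling boxes exactly~\cite{Dupuis}, but Forster and Wolf~\cite{FW} proved that the PR box approximates all bipartite ones.

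The set of most interest lies between these two. Let $\cQ$ be the closure of the set of finite-dimensional quantum boxes, and let $\cW_d$ be the set generated by all boxes of local dimension $d$.

\begin{question}\label{q}
Is $\cQ=\cW(\cF)$ for some finite family $\cF$ of quantum boxes? If not, is $\cQ=\cW_d$ for some $d$?
\end{question}

A positive answer to the second part would mean that no bipartite Bell experiment ever requires coherent control of more than $d$ levels per party.

Two earlier works are closest to this question. Ghosh et al.~\cite{Ghosh} exhibited uncountably many quantum boxes with binary inputs and outputs, none of which can be obtained from copies of another, and argued from this against a single most non-local quantum box. Cong, Cai, Bancal and Scarani~\cite{Cong} showed that some dimension witnesses are violated by wirings of qubit boxes. They defined the \emph{irreducible dimension} of a box as the smallest dimension from which it can be wired, and proposed a witness of irreducible dimension four. Its tolerance to noise was derived under an extra tensor product assumption on the measurements. They also asked for a characterization of the boxes obtainable by sequential measurements.

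The main difficulty is that the number of copies is unbounded and the error is allowed to vanish only in the limit. Comparing the entanglement of the resource with that of the target cannot settle the question. Indeed, if joint measurements across copies were allowed, then copies of two suitable two-qubit states would approximate every quantum box, by embezzlement~\cite{LSWW}. So an obstruction must use the fact that the copies are measured separately.

In this paper we answer both parts of Question~\ref{q} in the negative. The remainder of this section describes the results and the ideas behind them.

\subsection{Relative maximal correlation}

Beigi and Gohari~\cite{BG} gave a general way to handle unboundedly many copies. They proved that the maximal correlation of a wired box is at most the largest maximal correlation of its components, and proved similar statements for two ribbons. These measures take their extreme value on any box whose outputs have a non-trivial common part for some pair of inputs. Many quantum boxes are of this kind, so the measures give no information about a general finite subset of $\cQ$.

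We therefore first remove the part of a quantum model that behaves like a maximally entangled state, and measure the maximal correlation of what remains. This gives a number $\rho_+(p)$. It is monotone under wirings with common randomness, and it is strictly smaller than one for \emph{every} $p\in\cQ$. For two inputs and outputs $\pm1$ it also satisfies
\[
\CHSH(p)+(2\sqrt2-2)\big(1-\rho_+(p)\big)\,|\langle A_0\rangle|\le 2\sqrt2 .
\]
So for every finite $\cF\subset\cQ$ there is $\alpha>0$ such that $\CHSH+\alpha\langle A_0\rangle\le2\sqrt2$ on $\cW(\cF)$. Two qubits reach $\sqrt{8+2\alpha^2}$. Thus a finite family of quantum boxes, with alphabets of any size, misses quantum boxes already in the simplest scenario (Corollary~\ref{cor:finite}).

\subsection{Wirings can only select Schmidt coefficients}

The measure $\rho_+$ comes arbitrarily close to one on two-qubit boxes, so the second part of Question~\ref{q} needs a finer tool.

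There is one obvious way to imitate a pure state $\phi$ with another pure state $\psi$. Suppose that $\phi$ is obtained from $\psi$ by deleting some Schmidt coefficients and normalizing. Then the parties can go through copies of $\psi$ until they find one in the right subspace, and they will agree on which copy this is. Our main result says that there is no other way.\\

\noindent\textbf{Main result.} \emph{All states here are pure and of finite Schmidt rank. Let $\phi$ be entangled, with pairwise distinct Schmidt coefficients, and let $\Psi$ be any family of states. The boxes of $\Psi$ generate all boxes of $\phi$ if and only if $\phi$ is a limit of such truncations of members of $\Psi$. One explicit box of $\phi$ already forces this condition.}\\

This is Theorem~\ref{thm:main} together with Corollary~\ref{cor:iff}. The condition remains necessary if maximally entangled states of all dimensions are free, and if wirings are replaced by arbitrary measurements that have positive partial transpose (PPT) across the sources.\\

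\noindent\textbf{Idea of the proof.} Write an observable of Alice in the Schmidt basis. Each entry connects two Schmidt coefficients, and we call the logarithm of their ratio the \emph{total jump} of the entry. A tilted CHSH test forces this number to be $\pm\omega$, where $\omega$ is determined by the target. On a tensor product of sources it is a sum $j_1+\dots+j_n$. Now replace some of the sources by their complex conjugates. A wiring cannot notice this, so the test is still passed, while the corresponding $j_i$ change sign. Hence
\[
|\pm j_1\pm j_2\pm\dots\pm j_n|=\omega\qquad\text{for all choices of signs},
\]
which is possible only if a single $j_i$ is non-zero. Hypercontractivity makes this conclusion robust, with constants independent of $n$. We then test a product of two such transitions, and deduce that both take place in the same source.

\subsection{Irreducible dimension}

The main result implies $\cW_d\neq\cW_{d+1}$ for every $d$. The two sets are separated by a Bell inequality with $9d-5$ inputs and three outputs (Corollary~\ref{cor:dim}). This gives noise tolerant witnesses for every irreducible dimension, without assumptions on the measurements. The amount of tolerated noise is positive and independent of the number of copies, but we do not estimate it. We also show that the sets $\cW_d$ never stabilize in one fixed scenario (Theorem~\ref{thm:ladder}). Finally, for the tilted CHSH boxes we obtain more than pairwise incomparability: a family of them generates no tilted CHSH box outside its own topological closure (Corollary~\ref{cor:tilted}).

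\subsection{Structure of the paper}

Section~\ref{sec:wirings} describes wirings of quantum boxes. Section~\ref{sec:rho} treats relative maximal correlation and is independent of the later sections. Section~\ref{sec:freq} defines frequencies of operators and the tests that certify them. Section~\ref{sec:onesource} studies frequencies under wirings, and Section~\ref{sec:main} proves the main result. Applications are in Section~\ref{sec:examples} and open problems in Section~\ref{sec:conclusion}. The proofs of four lemmas are given in the appendices.

\section{Wirings of quantum boxes}\label{sec:wirings}

All boxes are bipartite and have finite alphabets. Distances and closures are taken in each scenario separately. A \emph{state} means a bipartite pure state of finite Schmidt rank, unless we say otherwise. It is \emph{maximally entangled} if its non-zero Schmidt coefficients are all equal. For matrices we write $\ip{\xi}{\zeta}=\tr(\xi^*\zeta)$, with norm $\|\cdot\|_2$, and $\|\cdot\|$ is the operator norm.

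A \emph{model} consists of a matrix $\Lambda=\mathrm{diag}(\lambda_u)$ with $\lambda_u>0$ and $\|\Lambda\|_2=1$, and POVMs $\{M^x_a\}_a$ and $\{N^y_b\}_b$. Its box is
\begin{align}\label{eq:model}
p(ab|xy)=\tr(\Lambda M^x_a\Lambda N^y_b)=\sum_{u,w}\lambda_u\lambda_w\,(M^x_a)_{uw}(N^y_b)_{wu}.
\end{align}
This is the result of measuring $\psi=\sum_u\lambda_u|uu\rangle$ with $M^x_a$ and the transpose of $N^y_b$. We write $\cQ(\psi)$ for the set of all such boxes, so $\cQ$ is the closure of $\bigcup_\psi\cQ(\psi)$. An \emph{event} of a party is a set of outputs for one input, and its \emph{effect} is the sum of the corresponding POVM elements. If the outputs are real numbers, the \emph{observable} of input $x$ is $\sum_a aM^x_a$.

For a family $\Psi$ of states let $\cW(\Psi)=\cW\big(\bigcup_{\psi\in\Psi}\cQ(\psi)\big)$. Boxes of mixed states are mixtures of boxes of pure states. Hence $\cW_d=\cW(\Psi)$ for the family $\Psi$ of states of Schmidt rank at most $d$.

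\begin{definition}
A \emph{PPT model} with \emph{sources} $\psi_1,\dots,\psi_n$ is a model with $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_n$, where $\Lambda_i$ corresponds to $\psi_i$, whose effects remain positive semidefinite when any subset of the $n$ factors is transposed. We let $\cP(\Psi)$ be the closure of the set of boxes of PPT models in which every source belongs to $\Psi$ or is maximally entangled.
\end{definition}

\begin{lemma}\label{lem:ppt}
\begin{enumerate}
\item[\rm(i)] $\cP(\Psi)$ is convex and contains $\cW(\Psi)$.
\item[\rm(ii)] Given a PPT model and $\sigma\in\{\pm1\}^n$, transpose the factors with $\sigma_i=-1$ in all effects of both parties. The result is a model with the same $\Lambda$ and the same box.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A mixture with rational weights is implemented by one more maximally entangled source, measured in its Schmidt basis, that tells the parties which model to use. This gives convexity. In a wiring without common randomness, the probability of a pair of transcripts is $\prod_ip_i(a_ib_i|x_iy_i)$ times one non-negative factor for the choices of each party. This holds for arbitrary adaptive orders~\cite[Section 3]{BG}. So the wired box has a model on the tensor product in which the effects of Alice are non-negative combinations of operators $\bigotimes_iM^{x_i}_{i,a_i}$, and likewise for Bob. These effects add up to the identity, as we see by summing over the last output first. They are clearly PPT.

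(ii) Transposition of factor $i$ exchanges $u_i$ and $w_i$ in~\eqref{eq:model}, and this does not change $\lambda_u\lambda_w$.
\end{proof}

For a box with inputs $0,1$ and outputs $\pm1$ we use the normalization
\[
\CHSH=\langle A_0B_0\rangle+\langle A_0B_1\rangle+\langle A_1B_0\rangle-\langle A_1B_1\rangle.
\]
For $0<\theta<\pi/4$, the \emph{tilted CHSH box} $q_\theta$ is obtained from $\phi_\theta=\cos\theta|00\rangle+\sin\theta|11\rangle$ with the observables
\begin{align}\label{eq:tilted}
A_0=\sigma_z,\qquad A_1=\sigma_x,\qquad B_{0},B_1=\cos\mu\,\sigma_z\pm\sin\mu\,\sigma_x,\qquad \tan\mu=\sin2\theta.
\end{align}
Put $\alpha(\theta)=2/\sqrt{1+2\tan^22\theta}$, which ranges over $(0,2)$.

\begin{theorem}[\cite{AMP}, {\cite[Eq.~(27)]{Bamps}}]\label{thm:BP}
Let $\alpha=\alpha(\theta)$. The quantum maximum of $\CHSH+\alpha\langle A_0\rangle$ is $\sqrt{8+2\alpha^2}$, and $q_\theta$ attains it. Suppose that a unit vector $\xi$ and Hermitian unitaries $\tilde A_x,\tilde B_y$ come within $\epsilon$ of this maximum. Then there are a local isometry $\Phi$ and a unit vector $\zeta$ such that
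\[
\big\|\Phi\big((\tilde A_x\otimes\tilde B_y)\xi\big)-\zeta\otimes(A_x\otimes B_y)\phi_\theta\big\|=O_\theta(\sqrt\epsilon)
\]
for all $x,y\in\{-1,0,1\}$, where the index $-1$ stands for the identity.
\end{theorem}

\section{Relative maximal correlation}\label{sec:rho}

A box in $\cQ$ may have no finite-dimensional model, so in this section only we use von Neumann algebras. The facts about modular theory that we need can be found in~\cite[Chapters VI, VIII and IX]{Tak}.

Let $\cM$ be a von Neumann algebra with a cyclic and separating unit vector $\psi$, modular operator $\Delta$ and modular conjugation $J$. For self-adjoint $A,B\in\cM$ put
\[
\fk(A,B)=\ip{A\psi}{\Delta^{1/2}B\psi}=\ip{\psi}{AJBJ\psi},\qquad \fg(A,B)=\operatorname{Re}\ip{A\psi}{B\psi}.
\]
Both forms are real, symmetric and positive semidefinite. A \emph{standard model} of $p$ consists of such a pair $(\cM,\psi)$ and POVMs in $\cM$ with $p(ab|xy)=\fk(M^x_a,N^y_b)$. In~\eqref{eq:model} the algebra acts by left multiplication, $\psi=\Lambda$, and $\Delta^{1/2}(A\Lambda)=\Lambda A$.

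Every $p\in\cQ$ has a standard model. Indeed, $p$ is realized by commuting POVMs on a unit vector $\psi$, because the set of such boxes is closed. Let $\cM_0$ be generated by the effects of Alice, and compress all operators to $\overline{\cM_0\psi}\cap\overline{\cM_0'\psi}$. Then $\psi$ is cyclic and separating for the compressed algebra $\cM$, and the effects of Bob lie in $\cM'=J\cM J$.

The \emph{centralizer} $\cM_\psi$ is the algebra of all $A\in\cM$ with $\Delta^{1/2}A\psi=A\psi$. On it the state is a trace, as it is for a maximally entangled state. Every unital von Neumann subalgebra $\cN\subseteq\cM_\psi$ has a conditional expectation $\E$, for which $(\E A)\psi$ is the orthogonal projection of $A\psi$ onto $\overline{\cN\psi}$. Put $\fc(A,B)=\fg(\E A,\E B)$ and $A^\perp=A-\E A$. Since $\Delta^{1/2}$ fixes $\cN\psi$, we have
\[
(\fk-\fc)(A,B)=\fk(A^\perp,B^\perp),\qquad(\fg-\fc)(A,B)=\fg(A^\perp,B^\perp).
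\]
We may think of these as the covariance and the variance conditioned on $\cN$.

\begin{definition}
The \emph{relative maximal correlation} $\rho_+(p)$ is the infimum of all $r\ge0$ such that, for some standard model of $p$ and some $\cN\subseteq\cM_\psi$,
\begin{align}\label{eq:rho}
\fk-\fc\le r\,(\fg-\fc)
\end{align}
as quadratic forms on the real span of the effects of both parties.
\end{definition}

This is modeled on the maximal correlation of boxes~\cite{BG} and of quantum states~\cite{Beigi}, in which only the mean is subtracted.

\begin{theorem}\label{thm:rho}
Relative maximal correlation has the following properties.
\begin{enumerate}
\item[\rm(i)] \emph{[Gap]} $\rho_+(p)<1$ for every $p\in\cQ$, and $\rho_+(p)=0$ for boxes of maximally entangled states.
\item[\rm(ii)] \emph{[Monotonicity]} If $p$ is a wiring of $p_1,\dots,p_n\in\cQ$ with common randomness, then $\rho_+(p)\le\max_i\rho_+(p_i)$.
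\item[\rm(iii)] \emph{[Bell inequality]} If $p\in\cQ$ has inputs $0,1$ and outputs $\pm1$, then
\[
\CHSH(p)+(2\sqrt2-2)\big(1-\rho_+(p)\big)\,|\langle A_0\rangle|\le2\sqrt2 .
\]
\end{enumerate}
\end{theorem}

Part (iii) reduces to the case of a trace. Bounds of this kind for maximally entangled states are known (see e.g.~\cite{VW}), and Appendix~\ref{app:trace} proves the form that we need.

\begin{lemma}\label{lem:trace}
Let $\tau$ be a normal tracial state on a von Neumann algebra, and let $A_x,B_y$ be self-adjoint contractions in it. Then $\sum_{x,y}(-1)^{xy}\tau(A_xB_y)+(2\sqrt2-2)|\tau(A_0)|\le2\sqrt2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
(i) Take $\cN=\cM_\psi$. For self-adjoint $A$ we have $\|\Delta^{1/2}A\psi\|=\|A\psi\|$, and therefore
\[
\fg(A,A)-\fk(A,A)=\tfrac12\|\Delta^{1/2}A\psi-A\psi\|^2 .
\]
This vanishes only on $\cM_\psi$. So $\fk(A^\perp,A^\perp)<\fg(A^\perp,A^\perp)$ whenever $A^\perp\ne0$. The span of the effects is finite-dimensional, so compactness gives $r<1$. For a maximally entangled state $\cM_\psi=\cM$, and $A^\perp=0$ for all $A$.

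(ii) Take $r\le1$ and models of all $p_i$ that satisfy~\eqref{eq:rho}, with forms $\fk_i,\fg_i,\fc_i$ on the spans $\mathcal V_i$ of their effects. First suppose that there is no common randomness. As in Lemma~\ref{lem:ppt}, the tensor product is a standard model of $p$, with effects in the real tensor product $\bigotimes_i\mathcal V_i$.

Replacing the $i$-th model by its complex conjugate keeps $p_i$, $\fk_i$ and $\fc_i$, and conjugates the numbers $\ip{A\psi_i}{B\psi_i}$. Doing this for every subset of the indices gives $2^n$ standard models of $p$. Take their direct sum with equal weights, and let $\cN$ be the direct sum of the corresponding tensor products of the $\cN_i$. In this model the imaginary parts average out in each factor separately, so on $\bigotimes_i\mathcal V_i$ we have
\[
\fk=\bigotimes_i\fk_i,\qquad\fc=\bigotimes_i\fc_i,\qquad\fg=\bigotimes_i\fg_i .
\]
Since $\fc_i\ge0$ and $0\le\fk_i-\fc_i\le r(\fg_i-\fc_i)$,
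\[
\fk-\fc=\sum_{S\ne\emptyset}\ \bigotimes_{i\in S}(\fk_i-\fc_i)\otimes\bigotimes_{i\notin S}\fc_i
\le\sum_{S\ne\emptyset}r^{|S|}\bigotimes_{i\in S}(\fg_i-\fc_i)\otimes\bigotimes_{i\notin S}\fc_i\le r(\fg-\fc).
\]
With common randomness $p$ is a finite mixture of such boxes, and we take the weighted direct sum of their models and of their subalgebras.

(iii) Suppose that~\eqref{eq:rho} holds with $r\le1$. For a symmetric form $\mathfrak f$ let $\beta(\mathfrak f)=\sum_{x,y}(-1)^{xy}\mathfrak f(A_x,B_y)$, and let $m(\mathfrak f)$ be the sum of $\mathfrak f(C,C)$ over the four observables $C$. The matrix $\big((-1)^{xy}\big)$ has norm $\sqrt2$, so $\beta(\mathfrak f)\le m(\mathfrak f)/\sqrt2$ when $\mathfrak f\ge0$. As $m(\fg)\le4$,
\[
\beta(\fk-\fc)\le\frac{r}{\sqrt2}\big(4-m(\fc)\big)\le r\big(2\sqrt2-\beta(\fc)\big).
\]
Thus $2\sqrt2-\CHSH(p)\ge(1-r)\big(2\sqrt2-\beta(\fc)\big)$. Now apply Lemma~\ref{lem:trace} to $\E A_x,\E B_y\in\cN$, and note that $\E A_0$ has mean $\langle A_0\rangle$.
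\end{proof}

Combining Theorems~\ref{thm:BP} and~\ref{thm:rho} answers the first part of Question~\ref{q}.

\begin{corollary}\label{cor:finite}
Let $\cF\subset\cQ$ be finite and non-empty, and let $\alpha=(2\sqrt2-2)\big(1-\max_{p\in\cF}\rho_+(p)\big)>0$. Every box in $\cW(\cF)$ with inputs $0,1$ and outputs $\pm1$ satisfies $\CHSH+\alpha\langle A_0\rangle\le2\sqrt2$, and a two-qubit box violates this inequality. The same holds if all boxes of maximally entangled states are added to $\cF$.
\end{corollary}

\section{Frequencies of operators}\label{sec:freq}

From now on we consider a \emph{sequence} of models whose boxes converge to a target. We omit the index of the sequence. The dimension, and later the number $n$ of sources, may grow without bound along it. An \emph{operator} is a sequence of matrices, one for each model, with bounded operator norm. For sequences of matrices or numbers we write $\xi\approx\zeta$ if $\|\xi-\zeta\|_2\to0$.

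\begin{definition}
An operator $V$ has \emph{frequency} $\omega\in\mathbb R$ if $V\Lambda\approx e^{\omega}\Lambda V$. Two operators are \emph{equivalent}, written $A\sim B$, if $A\Lambda\approx B\Lambda$ and $\Lambda A\approx\Lambda B$.
\end{definition}

The \emph{total jump} of an entry $(u,w)$ is $\log(\lambda_w/\lambda_u)$. The \emph{mass} of a matrix on a set of entries is the sum of the squared moduli of these entries.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[\rm(i)] Frequencies add under products, change sign under adjoints, and are preserved by $\sim$. The finite sums of operators that have a frequency form a $*$-algebra $\fA$, and the operators equivalent to $0$ form a two-sided $*$-ideal of $\fA$. If $A,B$ are both Hermitian, or have a common frequency, then either half of the definition of $A\sim B$ implies the other.
\item[\rm(ii)] Let $V$ have frequency $\omega$ and let $\delta>0$. Then $V\Lambda$ and $\Lambda V$ have vanishing mass on the entries whose total jump differs from $\omega$ by more than $\delta$.
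\item[\rm(iii)] If $A\Lambda\approx e^\omega\Lambda B$ and $e^\omega\Lambda A\approx B\Lambda$, then $A$ has frequency $\omega$ and $A\sim B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiplication by an operator, on either side, preserves $\approx$. For instance, if $N\sim0$ and $V$ has frequency $\omega$, then $VN\Lambda\approx0$ and $\Lambda VN\approx e^{-\omega}V\Lambda N\approx0$. The other claims follow in the same way or by taking adjoints.

(ii) The $(u,w)$ entry of $V\Lambda-e^\omega\Lambda V$ is $(V\Lambda)_{uw}(1-e^{\omega}\lambda_u/\lambda_w)$. On the entries in question the last factor is bounded away from zero.

(iii) Let $c=e^\omega$, $\xi=A\Lambda-c\Lambda B$ and $\zeta=c\Lambda A-B\Lambda$. Then $\lambda_w\xi_{uw}-c\lambda_u\zeta_{uw}=A_{uw}(\lambda_w^2-c^2\lambda_u^2)$. Dividing by $\lambda_w+c\lambda_u$ gives $|A_{uw}(\lambda_w-c\lambda_u)|\le|\xi_{uw}|+|\zeta_{uw}|$. So $c\Lambda B\approx A\Lambda\approx c\Lambda A\approx B\Lambda$.
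\end{proof}

\subsection{Tests that certify frequencies}

We now describe the target boxes. Running the tilted CHSH test on blocks of a larger state is a technique from~\cite{YN,CGS}. Certifying one more measurement through its statistics with certified ones is known as post-hoc self-testing~\cite{CMV}.

Fix a \emph{reference state} $\sum_ks_k|kk\rangle$ with $s_k>0$, of finite or countable Schmidt rank, and let $\rL=\mathrm{diag}(s_k)$. Sans serif letters denote operators on the reference system. A \emph{step} of frequency $\omega>0$ is an operator
\[
\rv=\sum_{k\in K}|k'\rangle\langle k|,\qquad s_{k'}=e^{-\omega}s_k,
\]
where $K\neq\emptyset$ and $k\mapsto k'$ is an injection of $K$ into its complement. Its initial and final projections $\rp_0=\rv^*\rv$ and $\rp_1=\rv\rv^*$ are diagonal and orthogonal. The \emph{step test} of $\rv$ consists of the four observables
\[
\rz=\rp_0-\rp_1,\qquad\rx_\rv=\rv+\rv^*,\qquad\rb_\pm=\cos\mu\,\rz\pm\sin\mu\,\rx_\rv ,
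\]
where $\tan\theta=e^{-\omega}$ and $\tan\mu=\sin2\theta$.

Two steps $\rv,\rt$ are \emph{consecutive} if $\rt^*\rt=\rp_1$ and $\rp_2=\rt\rt^*$ is orthogonal to $\rp_0$. Then $\rt\rv$ is a step as well. The \emph{triangle test} of $\rv,\rt$ consists of the step tests of $\rv$, $\rt$ and $\rt\rv$, together with the projection
\begin{align}\label{eq:e}
\re=\tfrac13\big(\rp_0+\rp_1+\rp_2+\rx_\rv+\rx_\rt+\rx_{\rt\rv}\big).
\end{align}

A \emph{test box} is specified by finitely many tests. Each party receives the name of an observable of one of these tests, and measures it on the reference state. All outputs lie in $\{-1,0,1\}$. The observables are real and symmetric, so the box is given by~\eqref{eq:model} with $\rL$ and their spectral projections.

\begin{lemma}\label{lem:step}
Suppose that the boxes of a sequence of models converge to a test box.
\begin{enumerate}
\item[\rm(i)] Let $\rp$ be a diagonal projection that is the reference effect of some event. All events of either party with reference effect $\rp$ have equivalent effects. If $\Pi$ is one of these, then $\Pi$ has frequency $0$ and $\Pi^2\sim\Pi$. If $\rp\rp'=0$, then $\Pi\Pi'\sim0$.
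\item[\rm(ii)] Let $\rv$ be a tested step of frequency $\omega$. Let $X$ be the observable of Alice for $\rx_\rv$, and let $\Pi_0,\Pi_1$ be her effects for the outputs $+1,-1$ of $\rz$. Let $B_\pm$ be the observables of Bob for $\rb_\pm$, and let $Y=(B_+-B_-)/(2\sin\mu)$. Then the contraction $V=\Pi_1X\Pi_0$ has frequency $\omega$, and
\[
X\sim Y\sim V+V^*,\qquad V\sim\Pi_1V\sim V\Pi_0,\qquad V^*V\sim\Pi_0,\qquad VV^*\sim\Pi_1 .
\]
\end{enumerate}
Part {\rm(ii)} also holds if the boxes converge to $q_\theta$, with $\rv=|1\rangle\langle0|$ and $\omega=\log\cot\theta$.
\end{lemma}

We call $V$ the \emph{image} of $\rv$. The next lemma says that images respect the tested sums and products.

\begin{lemma}\label{lem:triangle}
Suppose that the boxes of a sequence of models converge to a test box.
\begin{enumerate}
\item[\rm(i)] If tested steps satisfy $\rv=\rv'+\rv''$, then their images satisfy $V\sim V'+V''$.
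\item[\rm(ii)] If the triangle test of $\rv,\rt$ is included, then the images $V,T,U$ of $\rv,\rt,\rt\rv$ satisfy $TV\sim U$.
\end{enumerate}
\end{lemma}

These lemmas hold for arbitrary models. Their proofs are in Appendices~\ref{app:step} and~\ref{app:triangle}.

\section{Frequencies under wirings}\label{sec:onesource}

In this section $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_n$, so an index is a tuple $u=(u_1,\dots,u_n)$. We call $h_i(u_i)=-\log\lambda_{i,u_i}$ a \emph{level} of source $i$. The \emph{jump} of an entry $(u,w)$ is the vector $\bj=\bj(u,w)\in\mathbb R^n$ with coordinates
\[
j_i=h_i(u_i)-h_i(w_i).
\]
Its coordinates add up to the total jump. We write $|\bj|$ for the Euclidean norm, and $\be_1,\dots,\be_n$ for the standard basis.

\begin{definition}
An operator $V$ of frequency $\omega>0$ is \emph{elementary} if, for every $\delta>0$, the matrix $V\Lambda$ has vanishing mass on the entries with $\min_i|\bj-\omega\be_i|>\delta$.
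\end{definition}

So in a typical entry of an elementary operator one source makes the whole jump. This source may depend on the entry. The property is preserved by equivalence, and by finite sums of operators of the same frequency.

\subsection{Each step takes place in one source}

It is well known that statistics cannot distinguish a model from its complex conjugate~\cite{MM}, and that separately measured systems can be conjugated separately~\cite{BSCA}. In self-testing this is an obstacle to be removed. Here it supplies the constraint that we need.

\begin{lemma}\label{lem:elementary}
If the models in Lemma~\ref{lem:step} are PPT models, then the image $V$ of every tested step is elementary. This includes the case of $q_\theta$.
\end{lemma}

\begin{proof}
Fix $0<\delta\le\omega/30$, and give the entry $(u,w)$ the weight $\nu(u,w)=\lambda_u\lambda_w|X_{uw}|^2$. Say that $\sigma\in\{\pm1\}^n$ is \emph{bad} for an entry if
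\[
\big|\,|\sigma\cdot\bj|-\omega\,\big|>\delta .
\]

Choose any $\sigma$ for each model, and transpose the model as in Lemma~\ref{lem:ppt}(ii). The boxes do not change, so Lemma~\ref{lem:step} applies to the new sequence. Hence the transposed observable $X^\sigma$ is equivalent to a sum of two operators of frequencies $\omega$ and $-\omega$. Transposition moves the entry $(u,w)$ to one with total jump $\sigma\cdot\bj$, and preserves $\lambda_u\lambda_w$. By Lemma~\ref{lem:calculus}(ii) and $2\lambda_u\lambda_w\le\lambda_u^2+\lambda_w^2$, the entries for which $\sigma$ is bad have vanishing weight. Since the choice was arbitrary, this holds uniformly in $\sigma$.

We may therefore average over $\sigma$ and use Markov's inequality. Outside a set of entries of vanishing weight,
\begin{align}\label{eq:bad}
\Pr[\sigma\text{ is bad}]<\tfrac1{144}
\end{align}
holds both for independent signs of mean $0$ and for independent signs of mean $1/2$. Consider an entry with this property whose total jump is within $\delta$ of $\omega$. We claim that $|\bj-\omega\be_i|\le11\delta$, where $i$ maximizes $|j_i|$.

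First take signs of mean $0$, and let $f(\sigma)=(\sigma\cdot\bj)^2-\omega^2$. This polynomial has degree at most two, so Bonami's inequality~\cite[Section 9.1]{OD} gives $\E f^4\le81(\E f^2)^2$. By the Paley--Zygmund inequality, $f^2\ge\frac14\E f^2$ with probability at least $\frac9{16}\cdot\frac1{81}=\frac1{144}$. If $\sigma$ is not bad then $|f|\le3\omega\delta$. So~\eqref{eq:bad} gives $\E f^2\le36\omega^2\delta^2$. On the other hand, with $\tau=\sum_{l\ne i}j_l^2$,
\[
\E f^2=(|\bj|^2-\omega^2)^2+2\Big(|\bj|^4-\sum_lj_l^4\Big)\ge(|\bj|^2-\omega^2)^2+2|\bj|^2\tau .
\]
Thus $\big||\bj|^2-\omega^2\big|\le6\omega\delta$. In particular $2|\bj|^2\ge\omega^2$, and so $\tau\le36\delta^2$. It follows that $|j_i^2-\omega^2|\le9\omega\delta$, and hence $\big||j_i|-\omega\big|\le9\delta$.

It remains to exclude $j_i<0$. In that case $\sum_{l\ne i}j_l$ is within $10\delta$ of $2\omega$. Now take signs of mean $1/2$. The sum $\sum_{l\ne i}\sigma_lj_l$ has mean within $5\delta$ of $\omega$ and variance at most $36\delta^2$. So it is within $17\delta$ of $\omega$ with probability at least $3/4$. Independently, $\sigma_i=1$ with probability $3/4$. When both happen, $|\sigma\cdot\bj|\le26\delta$ and $\sigma$ is bad. This contradicts~\eqref{eq:bad}. Hence $|\bj-\omega\be_i|^2\le(81+36)\delta^2$, which proves the claim.

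Finally we pass from $X$ to $V$. Let $\mathcal E$ be the set of entries whose total jump is within $\delta$ of $\omega$. By Lemma~\ref{lem:calculus}(ii), $V\Lambda$ has vanishing mass outside $\mathcal E$, and $X\Lambda-V\Lambda\approx V^*\Lambda$ has vanishing mass inside $\mathcal E$. On $\mathcal E$ we have $|(X\Lambda)_{uw}|^2\le e^{2\omega}\nu(u,w)$. So $V\Lambda$ has vanishing mass on the entries with $\min_i|\bj-\omega\be_i|>11\delta$.
\end{proof}

\subsection{Consecutive steps take place in the same source}

Lemma~\ref{lem:elementary} leaves open the possibility that different steps use different sources. To rule this out we split an elementary operator into one piece for each source. We need control of the operator norms of the pieces, so we cut with smooth windows.

\begin{lemma}\label{lem:split}
Let $V$ be an elementary contraction of frequency $\omega$, and fix $0<\eta\le\omega/8$. There are matrices $V_1,\dots,V_n$ in each model such that
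\begin{enumerate}
\item[\rm(i)] $V_i$ is supported on the entries with $\|\bj-\omega\be_i\|_\infty<\eta$;
\item[\rm(ii)] $\sum_iV_i^*V_i\le1$;
\item[\rm(iii)] $\sum_iV_i\Lambda\approx V\Lambda$ and $\sum_i\Lambda V_i\approx\Lambda V$;
\item[\rm(iv)] $\sum_i\|V_i\Lambda\|_2^2\approx\|V\Lambda\|_2^2$ and $\sum_i\|V_i\Lambda-e^\omega\Lambda V_i\|_2^2\to0$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:split} for the proof.

\begin{lemma}\label{lem:same}
Let $V,T$ be elementary contractions of frequencies $\omega,\omega'$, both split with the same $\eta\le\min\{\omega,\omega'\}/8$. If $U=TV$ is elementary and $\|U\Lambda\|_2\approx\|V\Lambda\|_2$, then
\[
\sum_i\big(\|V_i\Lambda\|_2^2-\|T_iV_i\Lambda\|_2^2\big)\to0 .
\]
\end{lemma}

\begin{proof}
Let $D=\sum_iT_iV_i$ and $R=\sum_{i\ne l}T_iV_l$. The product $T_iV_l$ is supported on entries with $\|\bj-\omega'\be_i-\omega\be_l\|_\infty<2\eta$. For such an entry the coordinates in $\{i,l\}$ exceed $6\eta$, and the others are smaller than $2\eta$. So products with different sets $\{i,l\}$ have disjoint supports. With Lemma~\ref{lem:split}(ii) this gives
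\[
\|D\Lambda\|_2^2=\sum_i\|T_iV_i\Lambda\|_2^2\le1,\qquad\|R\Lambda\|_2^2\le2\sum_{i,l}\|T_iV_l\Lambda\|_2^2\le2 .
\]
Since $|\tr(U^*\xi\zeta)|\le\|\xi\|_2\|\zeta\|_2$, Lemma~\ref{lem:split}(iii) gives
\[
\ip{\Lambda U}{U\Lambda}=\tr\big(U^*(\Lambda T)(V\Lambda)\big)\approx\sum_{i,l}\tr\big(U^*\Lambda T_iV_l\Lambda\big)=\ip{\Lambda U}{(D+R)\Lambda}.
\]
As $U$ has a frequency, we may replace $\Lambda U$ by $U\Lambda$ on both sides. Every entry in the support of $R$ has two coordinates larger than $6\eta$. Since $U$ is elementary, $\ip{U\Lambda}{R\Lambda}\to0$. Therefore $\ip{U\Lambda}{D\Lambda}\approx\|U\Lambda\|_2^2$, and
\[
0\le\|U\Lambda-D\Lambda\|_2^2\approx\|D\Lambda\|_2^2-\|U\Lambda\|_2^2\approx\sum_i\big(\|T_iV_i\Lambda\|_2^2-\|V_i\Lambda\|_2^2\big)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Let $V^{(1)},\dots,V^{(L)}$ be elementary contractions of frequencies $\omega_1,\dots,\omega_L$, with $\|V^{(1)}\Lambda\|_2$ bounded away from zero in the limit. Suppose that for each $k<L$ the product $V^{(k+1)}V^{(k)}$ is elementary, and that $\|V^{(k+1)}V^{(k)}\Lambda\|_2\approx\|V^{(k)}\Lambda\|_2$. Let $0<\eta\le\min_k\omega_k/8$. Then in all but finitely many models, a single source has levels $a_0,\dots,a_L$ with
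\[
|a_k-a_{k-1}-\omega_k|<\eta,\qquad k=1,\dots,L .
\]
\end{lemma}

\begin{proof}
Split each $V^{(k)}$ by Lemma~\ref{lem:split}. All pieces are contractions. Put $C^{(0)}_i=1$, $C^{(k)}_i=V^{(k)}_i\cdots V^{(1)}_i$ and $c_k=e^{\omega_1+\dots+\omega_k}$. Moving $\Lambda$ past one factor at a time with Lemma~\ref{lem:split}(iv) gives
\begin{align}\label{eq:move}
\sum_i\big\|C^{(k)}_i\Lambda-c_k\Lambda C^{(k)}_i\big\|_2^2\to0 .
\end{align}
Fix $1\le k<L$ and let $K_i=\big(1-V_i^{(k+1)*}V_i^{(k+1)}\big)^{1/2}$. Lemma~\ref{lem:same} says that $\sum_i\|K_iV^{(k)}_i\Lambda\|_2^2\to0$. Using~\eqref{eq:move} for $k-1$, we obtain
\[
\sum_i\Big(\|C^{(k)}_i\Lambda\|_2^2-\|C^{(k+1)}_i\Lambda\|_2^2\Big)=\sum_i\|K_iV^{(k)}_iC^{(k-1)}_i\Lambda\|_2^2
\le2c_{k-1}^2\sum_i\|K_iV^{(k)}_i\Lambda\|_2^2+o(1)\to0 .
\]
Hence $\sum_i\|C^{(L)}_i\Lambda\|_2^2\approx\|V^{(1)}\Lambda\|_2^2$. So in all but finitely many models $C^{(L)}_i\ne0$ for some $i$. Then there are indices $u^0,\dots,u^L$ with $(V^{(k)}_i)_{u^ku^{k-1}}\ne0$ for all $k$. By Lemma~\ref{lem:split}(i), the levels $a_k=h_i(u^k_i)$ have the required property.
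\end{proof}

\section{Simulating the boxes of a pure state}\label{sec:main}

Let $\phi$ be a state whose Schmidt coefficients take the values $s_0>s_1>\dots>s_L$, possibly with multiplicities, where $L\ge1$. Choose one Schmidt vector $|k\rangle$ for each value $s_k$. Then $\rv_k=|k\rangle\langle k-1|$ is a step of frequency $\omega_k=\log(s_{k-1}/s_k)$. Let $p_\phi\in\cQ(\phi)$ be the test box made of the step tests of $\rv_1,\dots,\rv_L$ and the triangle tests of the pairs $\rv_k,\rv_{k+1}$. It has $4L+5(L-1)=9L-5$ inputs and three outputs for each party.

\begin{theorem}\label{thm:main}
Let $p=p_\phi$, or let $p=q_\theta$ if $\phi=\phi_\theta$. For every $\eta>0$ there is $\epsilon>0$ with the following property. If $\Psi$ is a family of states and $\cP(\Psi)$ contains a box within distance $\epsilon$ of $p$, then a single state $\psi\in\Psi$ has Schmidt coefficients $t_0,\dots,t_L$ with
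\begin{align}\label{eq:ratios}
\Big|\log\frac{t_{k-1}}{t_k}-\log\frac{s_{k-1}}{s_k}\Big|<\eta,\qquad k=1,\dots,L .
\end{align}
In particular, the same holds with $\cW(\Psi)$ in place of $\cP(\Psi)$.
\end{theorem}

Note that $\epsilon$ depends neither on the number of sources nor on their dimensions.

\begin{proof}
We may assume that $\eta\le\min_k\omega_k/8$. Let $\Psi_\eta$ be the family of all states that have no coefficients satisfying~\eqref{eq:ratios}. It contains the maximally entangled states. It suffices to show that $p\notin\cP(\Psi_\eta)$, because this set is closed and we can then let $\epsilon$ be half its distance from $p$.

Suppose that $p$ is the limit of the boxes of a sequence of PPT models with sources in $\Psi_\eta$. Let $V^{(k)}$ be the image of $\rv_k$. By Lemmas~\ref{lem:step} and~\ref{lem:elementary}, it is an elementary contraction of frequency $\omega_k$, and $\|V^{(k)}\Lambda\|_2\to s_{k-1}$. By Lemma~\ref{lem:triangle}, the product $V^{(k+1)}V^{(k)}$ is equivalent to the image of the tested step $\rv_{k+1}\rv_k$. So it is elementary too, and $\|V^{(k+1)}V^{(k)}\Lambda\|_2\to s_{k-1}$. (For $q_\theta$ we have $L=1$ and there are no products to consider.) Lemma~\ref{lem:chain} now gives a source whose coefficients $t_k=e^{-a_k}$ satisfy~\eqref{eq:ratios}. This contradicts the definition of $\Psi_\eta$.
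\end{proof}

A \emph{truncation} of $\sum_u\lambda_u|uu\rangle$ is a normalized state proportional to $\sum_{u\in K}\lambda_u|uu\rangle$ for a non-empty set $K$ of indices. We identify states that differ by local isometries.

\begin{corollary}\label{cor:iff}
Let $\phi$ be an entangled state with pairwise distinct Schmidt coefficients, and let $\Psi$ be any family of states. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\cQ(\phi)\subseteq\cW(\Psi)$.
\item[\rm(ii)] $p_\phi\in\cP(\Psi)$.
\item[\rm(iii)] $\phi$ is a limit of truncations of members of $\Psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:ppt} shows that (i) implies (ii). Assume (ii) and apply Theorem~\ref{thm:main}. For small $\eta$ the numbers $t_k$ are distinct, so they define a truncation. These truncations converge to $\phi$ as $\eta\to0$, which is (iii).

Assume (iii). By continuity it is enough to show that $\cQ(\psi')\subseteq\cW(\Psi)$ when $\psi'$ is a truncation of some $\psi\in\Psi$. Extend the measurements on $\psi'$ by one more output $\bot$, whose effect is the projection onto the deleted Schmidt vectors. This gives a box of $\psi$ in which either both parties see $\bot$ or neither does. In the second case, which has a fixed positive probability, the outputs follow the desired box. The parties feed their inputs to $n$ copies and report the first output different from $\bot$. The error tends to zero as $n\to\infty$.
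\end{proof}

\section{Examples: tilted CHSH boxes and irreducible dimension}\label{sec:examples}

We start with the simplest scenario. The next statement follows from the case $p=q_\theta$ of Theorem~\ref{thm:main} and the continuity of $\theta\mapsto q_\theta$.

\begin{corollary}\label{cor:tilted}
Let $\Theta\subseteq(0,\pi/4)$ and $\theta\in(0,\pi/4)$. Then $q_\theta\in\cW(\{q_{\theta'}:\theta'\in\Theta\})$ if and only if $\theta$ lies in the closure of $\Theta$.
\end{corollary}

So the relatively closed subsets of an interval, ordered by inclusion, embed into the family of convex subsets of $\cQ$ that are closed under wirings.

Next we answer the second part of Question~\ref{q}. Let $\Psi_d$ be the family of states, of any dimension, whose Schmidt coefficients take at most $d$ distinct values. Then $\cW_d\subseteq\cP(\Psi_d)$.

\begin{corollary}\label{cor:dim}
\begin{enumerate}
\item[\rm(i)] For every $d\ge1$ there is a Bell inequality with $9d-5$ inputs and three outputs that holds on $\cP(\Psi_d)$, and is violated by a state of local dimension $d+1$. In particular $\cW_1\subsetneq\cW_2\subsetneq\cW_3\subsetneq\cdots$.
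\item[\rm(ii)] If the Schmidt coefficients of a state $\psi$ are not all equal, then $\cQ(\psi^{\otimes(k+1)})\not\subseteq\cW(\{\psi^{\otimes k}\})$ for every $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} with small $\eta$, we have $p_\phi\notin\cP(\Psi_d)$ whenever $\phi$ has more than $d$ distinct coefficients. For (i), take $\phi$ of rank $d+1$ with distinct coefficients, and separate $p_\phi$ from the closed convex set $\cP(\Psi_d)$ by a hyperplane. For (ii), multiply the coefficients of $\psi^{\otimes k}$ by the largest coefficient of $\psi$. This gives coefficients of $\psi^{\otimes(k+1)}$, but not its smallest one. So the number of distinct coefficients strictly increases with $k$.
\end{proof}

Part (ii) says that one joint measurement of $k+1$ copies by each party can produce a box that is out of reach of unlimited copies measured in fixed groups of $k$.

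The scenario in part (i) grows with $d$. We finish by showing that a fixed scenario is enough to exclude every $d$. Testing overlapping blocks of a state with geometric Schmidt coefficients is an idea of Coladangelo and Stark~\cite{CS}, who used it to force infinite total dimension.

Take the reference state with $s_k$ proportional to $2^{-k}$ for $k\ge0$, and the steps
\[
\rv_r=\sum_{m\ge0}|3m+r+1\rangle\langle3m+r|\quad(r=0,1,2,3),\qquad\rv_*=|1\rangle\langle0| .
\]
They all have frequency $\log2$, and $\rv_0=\rv_3+\rv_*$. Let $p_\infty$ be the test box made of the step test of $\rv_*$ and the triangle tests of $\rv_r,\rv_{r+1}$ for $r=0,1,2$. There are eight tested steps and three projections, so $p_\infty$ has $35$ inputs and three outputs. Truncating the state shows that $p_\infty\in\cQ$.

\begin{theorem}\label{thm:ladder}
For every $d$ we have $p_\infty\notin\cP(\Psi_d)$, and hence $p_\infty\notin\cW_d$. Consequently, infinitely many of the sets $\cW_d$ are distinct in the scenario with $35$ inputs and three outputs.
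\end{theorem}

\begin{proof}
Suppose that $p_\infty$ is the limit of the boxes of PPT models with sources in $\Psi_d$. In this proof $V_r$, $V_*$ and $U_r$ denote the images of $\rv_r$, $\rv_*$ and $\rv_{r+1}\rv_r$. They are elementary by Lemma~\ref{lem:elementary}. Put $S=V_0+V_1+V_2$, which is elementary of frequency $\log2$.

By Lemma~\ref{lem:step}, a product of two images or their adjoints is equivalent to $0$ whenever the corresponding reference product is zero. Lemma~\ref{lem:triangle}(i) then gives $V_0V_2\sim(V_3+V_*)V_2\sim V_3V_2$, and Lemma~\ref{lem:triangle}(ii) gives
\[
S^2\sim V_1V_0+V_2V_1+V_3V_2\sim U_0+U_1+U_2 .
\]
So $S^2$ is elementary. Moreover $S^*S\sim P$, where $P$ is the sum of the effects that correspond to the initial projections of $\rv_0,\rv_1,\rv_2$. These projections are orthogonal and add up to the identity. Thus $P^2\sim P$ and $\tr(\Lambda^2P)\to1$, which gives $S^*S\sim1$.

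Let $f(t)=\min\{1,t^{-1/2}\}$. Since $|1-f(t)|\le|1-t|$ for $t\geq 0$, we have $f(S^*S)\sim1$. So $S'=Sf(S^*S)$ is a contraction equivalent to $S$. Both $S'$ and $(S')^2$ are elementary, and $\|(S')^2\Lambda\|_2\approx\|S'\Lambda\|_2\approx1$. Lemma~\ref{lem:chain}, with $L=d$ and $V^{(k)}=S'$ for all $k$, gives a source with $d+1$ distinct levels. This is a contradiction.

The last claim follows because each $\cW_d$ is closed, while $p_\infty$ lies in the closure of their union.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the quantum set differs from both the local and the no-signaling sets in having no finite generating family under wirings, and that no bounded dimension generates it either. The first result came from a maximal correlation that treats maximal entanglement as free. The second came from the fact that separately measured sources can be conjugated separately, which prevents wirings from combining the Schmidt coefficients of different sources. For targets with distinct Schmidt coefficients this gave a necessary and sufficient condition for simulation.

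Our method sees the values of the Schmidt coefficients and not their multiplicities. For targets with repeated coefficients, Theorem~\ref{thm:main} is therefore only a necessary condition, and for maximally entangled targets it says nothing. For example, we do not know whether wirings of two-qubit boxes can win the magic square game with probability tending to one.

The inequality of Corollary~\ref{cor:finite} is explicit, whereas those of Corollary~\ref{cor:dim} come from a separation argument. Explicit inequalities with good tolerance to noise would be needed for an experiment.

\appendix

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

A self-adjoint contraction $A$ is the average of the self-adjoint unitaries $2\cdot\mathbf 1_{[t,1]}(A)-1$ over $t\in[-1,1]$. The left side of the inequality is convex in $A_0$ and in $A_1$. So we may assume that $A_0^2=A_1^2=1$.

Let $C_\pm=A_0\pm A_1$ and $K=\mathrm i(A_0A_1-A_1A_0)$, and let $P$ be the projection onto the kernel of $K$. The self-adjoint operator $K$ anticommutes with $A_0$, and so does $\sgn K$. Since $(\sgn K)^2=1-P$ and $\tau$ is a trace,
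\[
\tau\big(A_0(1-P)\big)=\tau\big((\sgn K)A_0(\sgn K)\big)=-\tau\big(A_0(1-P)\big).
\]
Hence $|\tau(A_0)|=|\tau(A_0P)|\le\tau(P)$.

Next, $C_+^2+C_-^2=4$ and $K^2=C_+^2C_-^2$. So $|C_+|$ and $|C_-|$ commute, and $(|C_+|+|C_-|)^2=4+2|K|$. As $|K|\le2(1-P)$,
\[
\tau(C_+B_0)+\tau(C_-B_1)\le\tau(|C_+|+|C_-|)\le2\tau(P)+2\sqrt2\,\tau(1-P).
\]
The two bounds together give the lemma.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\noindent\emph{Proof of} (i): Let $M$ and $N$ be the effects of events of Alice and Bob with reference effect $\rp$. Both parties have such events, since they have the same list of observables. In the test box the two events coincide with probability one. Therefore
\[
\|M\Lambda(1-N)\|_2^2=\tr\big(\Lambda M^2\Lambda(1-N)^2\big)\le\tr\big(\Lambda M\Lambda(1-N)\big)\to0,
\]
and likewise $(1-M)\Lambda N\approx0$. So $M\Lambda\approx M\Lambda N\approx\Lambda N$, and by taking adjoints $\Lambda M\approx N\Lambda$. By Lemma~\ref{lem:calculus}(iii), $M$ has frequency $0$ and $M\sim N$. Also $M^2\Lambda\approx M\Lambda N\approx M\Lambda$. If $M',N'$ correspond to $\rp'$ and $\rp\rp'=0$, then the same estimate gives $MM'\Lambda\approx M\Lambda N'\approx0$.

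\vspace{.15in}
\noindent\emph{Proof of} (ii): We use Theorem~\ref{thm:BP} in the following form. If Hermitian \emph{contractions} and a unit vector come within $\epsilon$ of the maximum, then every fixed linear relation among the nine vectors $(A_x\otimes B_y)\phi_\theta$ holds for them up to an error $O(\sqrt\epsilon)$. For Hermitian unitaries this is immediate, because $\Phi$ is a linear isometry. In general, dilate each contraction $A$ to
\[
\begin{pmatrix}A&\sqrt{1-A^2}\\\sqrt{1-A^2}&-A\end{pmatrix},
\]
which keeps the value of the Bell expression, and project the relation back to the original space. We apply this to the space of matrices, on which Alice acts by left multiplication and Bob by right multiplication.

Put $Z=\Pi_0-\Pi_1$, $R=\Pi_0+\Pi_1$ and $\xi=R\Lambda$. Let $C=C_+-C_-$ be one of $Z,X,B_+,B_-$, where $C_\pm$ are the effects of the outputs $\pm1$. The event that the output is non-zero has reference effect $\rp_0+\rp_1$. So (i) gives $(C_++C_-)(1-R)\sim0$. Since $C_\pm^2\le C_++C_-$, it follows that $C(1-R)\Lambda\approx0$. As $R$ has frequency $0$, we get
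\begin{align}\label{eq:restrict}
C\xi\approx C\Lambda,\qquad\xi C\approx\Lambda C .
\end{align}
Hence $\ip{\xi}{A\xi B}\approx\tr(\Lambda A\Lambda B)$ for $A\in\{Z,X\}$ and $B\in\{B_+,B_-\}$. Also $\ip{\xi}{Z\xi}\approx\tr(\Lambda^2Z)$ and $\|\xi\|_2^2\approx\tr(\Lambda^2R)$, and the last number has a positive limit. On the range of $\rp_0+\rp_1$, the reference state is proportional to $\phi_\theta$ tensored with another state, and the reference observables act as in~\eqref{eq:tilted}. So the tilted CHSH value of $\xi/\|\xi\|_2$ tends to the maximum.

Let $Z'=(B_++B_-)/(2\cos\mu)$ and $c=\cot\theta=e^\omega$. The relations
\begin{align}\label{eq:relations}
Z\xi\approx\xi Z',\qquad X\xi(1+Z')\approx c\,(1-Z)\xi Y,\qquad c\,X\xi(1-Z')\approx(1+Z)\xi Y
\end{align}
are equalities for $\xi=\mathrm{diag}(\cos\theta,\sin\theta)$, $Z=Z'=\sigma_z$ and $X=Y=\sigma_x$. Therefore they hold for our sequence. By (i), $(1+Z)\xi\approx2\Pi_0\Lambda$ and $(1-Z)\xi\approx2\Pi_1\Lambda$. So~\eqref{eq:relations} gives
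\begin{align}\label{eq:relations2}
X\Pi_0\Lambda\approx c\,\Pi_1\Lambda Y,\qquad c\,X\Pi_1\Lambda\approx\Pi_0\Lambda Y .
\end{align}
In the first relation, the right side is unchanged up to $\approx$ by left multiplication with $\Pi_1$, and the left side by right multiplication with $\Pi_0$. So both sides are unchanged by both operations. The second relation is treated in the same way. With $W=\Pi_1Y\Pi_0$ we obtain
\begin{align*}
V\Lambda&\approx X\Pi_0\Lambda\approx c\,\Pi_1\Lambda Y\approx c\,\Lambda W,\\
c\,V^*\Lambda&\approx c\,X\Pi_1\Lambda\approx\Pi_0\Lambda Y\approx\Lambda W^* .
\end{align*}
The adjoint of the second line is $c\Lambda V\approx W\Lambda$. By Lemma~\ref{lem:calculus}(iii), $V$ has frequency $\omega$ and $V\sim W$. The two lines and~\eqref{eq:restrict} also give $X\Lambda\approx(V+V^*)\Lambda$ and $\Lambda Y\approx\Lambda(W+W^*)$. Thus $X\sim V+V^*\sim Y$.

Since $\Pi_0^2\sim\Pi_0$ and $\Pi_1^2\sim\Pi_1$, we have $V\Pi_0\Lambda\approx V\Lambda$ and $\Lambda\Pi_1V\approx\Lambda V$. So $V\sim V\Pi_0\sim\Pi_1V$, and in particular $V^2\sim0$. It follows that
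\[
\tr(\Lambda X\Lambda Y)\approx2\ip{V\Lambda}{\Lambda V}\approx2c^{-1}\|V\Lambda\|_2^2\approx2c\,\|\Lambda V\|_2^2 .
\]
The left side is a linear function of the box, so it converges to $\tr(\rL\rx_\rv\rL\rx_\rv)=2c^{-1}\tr(\rL^2\rp_0)=2c\tr(\rL^2\rp_1)$. Hence $\tr\big(\Lambda^2(\Pi_0-V^*V)\big)\to0$. Since $0\le\Pi_0-V^*V\le1$, we conclude that $V^*V\sim\Pi_0$. Likewise $VV^*\sim\Pi_1$.

\vspace{.15in}
\noindent\emph{The case of $q_\theta$}: Here $R=1$ and $\xi=\Lambda$. So~\eqref{eq:restrict} is trivial, and Theorem~\ref{thm:BP} gives~\eqref{eq:relations} directly, together with $Z\Lambda Z'\approx\Lambda$. The first relation in~\eqref{eq:relations}, its adjoint and Lemma~\ref{lem:calculus}(iii) show that $Z$ has frequency $0$. Moreover $Z^2\Lambda\approx Z\Lambda Z'\approx\Lambda$. Hence $\Pi_0,\Pi_1=(1\pm Z)/2$ have frequency $0$, are equivalent to their squares, and satisfy $\Pi_0\Pi_1\sim0$. These are the only consequences of (i) used after~\eqref{eq:relations}.\hfill$\Box$

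\section{Proof of Lemma~\ref{lem:triangle}}\label{app:triangle}

Let $A$ be a fixed real linear combination of effects of Alice. Let $F$ be a fixed real linear combination of the operators $\Pi_0,\Pi_1,X$ of the tested steps, which are themselves combinations of her effects. Let $\mathsf a$ and $\mathsf f$ be the same combinations on the reference system. We claim that
\begin{align}\label{eq:gram}
\operatorname{Re}\ip{A\Lambda}{F\Lambda}\to\operatorname{Re}\ip{\mathsf a\rL}{\mathsf f\rL}.
\end{align}
If $F$ is one of the effects $\Pi$, then $\ip{A\Lambda}{\Pi\Lambda}\approx\tr(\Lambda A\Lambda N)$, where $N$ is an effect of Bob with the same reference effect. If $F=X$, put $\gamma=\tr(\Lambda A\Lambda V)$, so that $\bar\gamma=\tr(\Lambda A\Lambda V^*)$. By Lemma~\ref{lem:step},
\[
\operatorname{Re}\ip{A\Lambda}{X\Lambda}\approx\operatorname{Re}(e^\omega\gamma+e^{-\omega}\bar\gamma)=(\gamma+\bar\gamma)\cosh\omega\approx\tr(\Lambda A\Lambda Y)\cosh\omega .
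\]
In both cases the last expression is a linear function of the box, and the same computation is exact on the reference system. This proves~\eqref{eq:gram}.

\vspace{.15in}
\noindent\emph{Proof of} (i): The three steps have the same frequency $\omega$. Taking $A=F=X-X'-X''$ in~\eqref{eq:gram} gives $F\Lambda\approx0$. So $G=V-V'-V''$ satisfies $G\Lambda\approx-G^*\Lambda$. By Lemma~\ref{lem:calculus}(ii), the two sides are concentrated on entries with total jump near $\omega$ and near $-\omega$ respectively. Hence $G\Lambda\approx0$, and $G\sim0$.

\vspace{.15in}
\noindent\emph{Proof of} (ii): Let $E$ be the effect of Alice for the output $1$ of $\re$, and let $F$ be the combination that corresponds to the right side of~\eqref{eq:e}. By~\eqref{eq:gram},
\[
\|(E-F)\Lambda\|_2^2+\tr\big(\Lambda^2(E-E^2)\big)=\tr(\Lambda^2E)-2\operatorname{Re}\ip{E\Lambda}{F\Lambda}+\|F\Lambda\|_2^2\to0 .
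\]
Both terms on the left are non-negative, so $E\sim F$ and $E^2\sim E$. Since $F\in\fA$, this gives $F^2\sim F$. Let $\Pi_0,\Pi_1,\Pi_2$ correspond to $\rp_0,\rp_1,\rp_2$. By Lemma~\ref{lem:step},
\[
3\Pi_2F\sim\Pi_2+T+U,\qquad3F\Pi_0\sim\Pi_0+V+U .
\]
Therefore $9\Pi_2F^2\Pi_0\sim2U+TV$, while $9\Pi_2F\Pi_0\sim3U$. Comparing the two gives $TV\sim U$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

We use a product of cosine windows. It is supported in a cube, but its overlap with a translate is controlled by the Euclidean length of the translation. The same device appears in work on parallel repetition and rounding~\cite{Raz,KORW}.

Let $\chi(t)=\sqrt{2/\eta}\cos(\pi t/\eta)$ for $|t|<\eta/2$, and $\chi(t)=0$ otherwise. Then $\int\chi^2=1$ and $\int(\chi')^2=\pi^2/\eta^2$. The function $\kappa(t)=\int\chi(s)\chi(s+t)\,ds$ takes values in $[0,1]$, vanishes for $|t|\ge\eta$, and satisfies
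\[
1-\kappa(t)=\tfrac12\int\big(\chi(s+t)-\chi(s)\big)^2ds\le\frac{\pi^2t^2}{2\eta^2}.
\]
For $\bs\in\mathbb R^n$ let $G_\bs$ be the diagonal matrix with entries $\prod_l\chi(h_l(u_l)-s_l)$. Then $\int G_\bs^2\,d\bs=1$. Define
\[
V_i=\int G_{\bs+\omega\be_i}\,V\,G_\bs\,d\bs .
\]
In terms of entries, $(V_i)_{uw}=m_i(u,w)V_{uw}$, where $m_i=\prod_l\kappa\big((\bj-\omega\be_i)_l\big)$. This gives (i).

For fixed $\bs$, the diagonal matrices $G_{\bs+\omega\be_i}$ have disjoint supports, because $\eta<\omega$. So for all vectors $\xi,\zeta_1,\dots,\zeta_n$, the bound $\|V\|\le1$ and the Cauchy--Schwarz inequality give
\[
\Big|\sum_i\ip{\zeta_i}{V_i\xi}\Big|\le\int\Big(\sum_i\|G_{\bs+\omega\be_i}\zeta_i\|^2\Big)^{1/2}\|G_\bs\xi\|\,d\bs\le\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}\|\xi\| .
\]
This is (ii).

The multipliers $m_i$ take values in $[0,1]$ and have disjoint supports. Moreover $1-m_i\le\pi^2|\bj-\omega\be_i|^2/(2\eta^2)$. Since $V$ is elementary, for every $\delta>0$ we have
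\[
\limsup\Big\|V\Lambda-\sum_iV_i\Lambda\Big\|_2\le\frac{\pi^2\delta^2}{2\eta^2}.
\]
This proves the first half of (iii), and by disjointness the first half of (iv). Entrywise multiplication commutes with multiplication by $\Lambda$ on either side. So the second half of (iii) follows by applying the multiplier $1-\sum_im_i$ to $V\Lambda\approx e^\omega\Lambda V$. Finally,
\[
\sum_i\|V_i\Lambda-e^\omega\Lambda V_i\|_2^2\le\|V\Lambda-e^\omega\Lambda V\|_2^2\to0,
\]
which completes (iv).\hfill$\Box$

\end{document}
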